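\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{exam}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\zopt}{z_{OPT}}

\title{Approximation thresholds for the chance-constrained binary knapsack problem with correlated weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the chance-constrained binary knapsack problem (CKP) with jointly normal weights whose correlations may have either sign. Suppose that every item fits on its own and that the smallest eigenvalue of the correlation matrix is at least $\gamma$. The case $\gamma=1$ is that of independent weights, which has a PTAS. Assuming $\mathrm{P}\neq\mathrm{NP}$, we show that the approximation threshold is exactly $1/2$ for $2/3\le\gamma<1$, and exactly $1/(\lceil 2/\gamma\rceil-2)$ for $0<\gamma<2/13$. For the remaining values of $\gamma$, it lies between $1/(\lceil 2/\gamma\rceil-1)$ and $1/(\lceil 2/\gamma\rceil-2)$. With unit profits, the threshold is exactly $\gamma$ for every $\gamma$. The algorithms round a non-convex relaxation, are deterministic, and never violate the chance constraint.
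\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of the binary knapsack problem consists of items $N=\{1,\ldots,n\}$ with profits $c_j\ge0$ and weights, together with a capacity $b>0$. When the weights $\tilde a_j$ are random, a standard requirement is that the selected items fit with probability at least $\rho>1/2$. This gives the chance-constrained binary knapsack problem (CKP). We assume that $\tilde a$ is multivariate normal with mean $a\ge0$, and we let $\Sigma$ be its covariance matrix multiplied by $\Phi^{-1}(\rho)^2$, where $\Phi$ is the standard normal distribution function. The CKP is then
\begin{equation}\label{ckp}
\zopt=\max\left\{c^\top x:\ a^\top x+\sqrt{x^\top\Sigma x}\le b,\ x\in\{0,1\}^n\right\}.
\end{equation}
The same program describes the robust knapsack problem under an ellipsoidal uncertainty set \citep{bental} and the distributionally robust CKP with known mean and covariance \citep{ghaoui}. We take $a$ and $c$ integral, and $\Sigma$ and $b$ rational.

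Much is known when the weights are independent. \citet{goyal} gave a PTAS, \citet{shabtai} gave an FPTAS that slightly relaxes the constraint, and \citet{ryu} gave pseudo-polynomial exact algorithms. Our starting point is the work of \citet{kim}. They studied the non-convex relaxation in which each $x_j^2$ in \eqref{ckp} is replaced by $x_j$. They proved that its value is at most $2\zopt$, solved it in polynomial time, and derived a $1/2$-approximation algorithm from it.

Less is known about correlated weights, a case that \citet{joung} left for future research. \citet{zhang} derived valid inequalities for general covariance matrices. The closest approximation results concern zero means and matrices without negative entries. For these, \citet{klimm} obtained the ratio $(\sqrt5-1)/2$, also through a non-convex relaxation, and proved APX-hardness. \citet{elbassioni} gave a PTAS for fixed completely positive rank. In those settings, as in the independent case, every subset of a feasible set is feasible. Negative correlation destroys this property, since removing an item can raise the variance. Cancellation of this kind is known to obstruct approximation in knapsack problems with complex-valued demands \citep{chau}.

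In this paper, we allow correlations of either sign. Let $d_j=\Sigma_{jj}$ and $D=\operatorname{diag}(d)$. For a fixed rational $\gamma\in(0,1]$, let CKP($\gamma$) consist of the instances with
\begin{equation}\label{class}
\Sigma\succeq\gamma D\qquad\text{and}\qquad a_j+\sqrt{d_j}\le b\quad\text{for all }j\in N.
\end{equation}
The first condition says that the eigenvalues of the correlation matrix are at least $\gamma$. The second says that every item fits alone. It is also assumed by \citet{kim}, and we show that no positive ratio is possible without it when $\gamma<1$.

The \emph{approximation threshold} $\alpha(\gamma)$ is the supremum of the ratios that polynomial-time algorithms achieve on the CKP($\gamma$). Thus $\alpha(1)=1$. For $\gamma<1$, put $K=\lceil2/\gamma\rceil$. Our contributions are the following, where the upper bounds assume $\mathrm{P}\neq\mathrm{NP}$.

\begin{itemize}
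\item We prove that $\alpha(\gamma)=1/(K-2)$ for every $\gamma<2/13$. In this range, the threshold is a staircase function of the smallest eigenvalue.
\item We prove that $\alpha(\gamma)=1/2$ for $2/3\le\gamma<1$. Hence the ratio of \citet{kim} can be approached under substantial correlation, and it becomes best possible under arbitrarily weak negative correlation.
\item For $2/13\le\gamma<2/3$, we do not determine the threshold, but we prove $1/(K-1)\le\alpha(\gamma)\le1/(K-2)$. The staircase formula does not hold throughout this range, because $\alpha(1/2)\le3/7$.
\item For unit profits, we prove that the threshold equals $\gamma$ for every $\gamma$.
\end{itemize}

Section~\ref{sec:relax} extends the non-convex relaxation to correlated weights and presents the basic rounding procedure. Section~\ref{sec:alg} develops the approximation algorithm. Section~\ref{sec:hard} proves the hardness results and derives the thresholds. Section~\ref{sec:con} concludes.

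\section{Non-convex relaxation for the CKP with correlated weights}\label{sec:relax}

We number the items so that $c_1\ge\cdots\ge c_n$. We identify a set $S$ with its incidence vector and write $d(S)=\sum_{j\in S}d_j$, and similarly for $a$ and $c$. Also, $[h]=\{1,\ldots,h\}$.

By \eqref{class}, $\Sigma-\gamma D$ is the Gram matrix of vectors $v_1,\ldots,v_n$ with $\norm{v_j}^2=(1-\gamma)d_j$. These vectors are used only in the analysis. Let $v(x)=\sum_jx_jv_j$ and
\[
Q(x)=\gamma\, d^\top x+\norm{v(x)}^2 .
\]
Then $Q$ is a convex quadratic function with rational coefficients, and $Q(x)=x^\top\Sigma x$ for binary $x$. Linearizing a diagonal part in this way is a classical device \citep{hammer,frangioni}. We obtain the \emph{non-convex relaxation}
\[
z_{NC}=\max\left\{c^\top x:\ a^\top x+\sqrt{Q(x)}\le b,\ x\in[0,1]^n\right\}.
\]
For $\gamma=1$, this is the relaxation of \citet{kim}, who round it by discarding one fractional item. The following example shows that discarding items is unsafe when $\gamma<1$.

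\begin{exam}\label{ex:simplex}
Let $m\ge3$ and $1/m\le\gamma<2/(m+1)$. Take $m$ items with mean $0$, $\Sigma_{jj}=1$, and $\Sigma_{ij}=-(1-\gamma)/(m-1)$ for $i\ne j$. Let $b^2=\gamma m$. Then \eqref{class} holds, and a set $S$ of $i$ items satisfies
\[
Q(S)-b^2=(m-i)\left(\frac{(1-\gamma)i}{m-1}-\gamma\right).
\]
This is positive for $2\le i\le m-1$. The only nonempty feasible sets are the single items and the set of all items.
\end{exam}

\subsection{Rounding by pivotal sampling}

We round with the pivotal sampling procedure of \citet{deville}; see also \citet{srinivasan}. It maps a list $y\in[0,1]^n$ to a random binary list $Y$. If $n=1$, then $Y_1=1$ with probability $y_1$. Otherwise, it chooses a \emph{survivor} $J\in\{1,2\}$ and a value $\chi$ as follows.
\begin{itemize}
\item If $y_1+y_2<1$, then $\chi=0$ and $\mathbb P\{J=j\}=y_j/(y_1+y_2)$.
\item If $y_1+y_2\ge1$, then $\chi=1$ and $\mathbb P\{J=j\}=(1-y_j)/(2-y_1-y_2)$.
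\end{itemize}
If the denominator is zero, we take $J=1$. The other item receives the value $\chi$. With $r=y_1+y_2-\chi$, the procedure is then applied to $(r,y_3,\ldots,y_n)$, independently of $J$. This produces $(Y',Y_3,\ldots,Y_n)$, and we set $Y_J=Y'$.

For a random vector $W$, write $\Var W=\E\norm{W-\E W}^2$. The first two properties below are standard, and the third is a form of a result of \citet{chauvet}. We include a short proof.

\begin{prop}\label{prop:pivot}
Pivotal sampling satisfies $\E Y=y$ and $\sum_{j\le i}Y_j\ge\lfloor\sum_{j\le i}y_j\rfloor$ for every $i$. Moreover, for arbitrary vectors $v_1,\ldots,v_n$,
\[
\Var\sum_jY_jv_j\le\sum_jy_j\norm{v_j}^2 .
\]
\end{prop}
\begin{proof}
We use induction on $n$, the case $n=1$ being clear. Let $j\in\{1,2\}$. If $\chi=0$, then $\mathbb P\{Y_j=1\}=r\,\mathbb P\{J=j\}=y_j$. If $\chi=1$, then $\mathbb P\{Y_j=0\}=(1-r)\mathbb P\{J=j\}=1-y_j$. Hence $\E Y=y$, which also gives the prefix inequality for $i=1$. For $i\ge2$, that inequality follows by induction from $Y_1+Y_2=\chi+Y'$.

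Let $F=v_J$, $\bar F=v_1+v_2-F$, and $W'=Y'\,\E F+\sum_{j\ge3}Y_jv_j$. Up to a constant vector,
\[
\sum_jY_jv_j=W'+(Y'-\chi)(F-\E F).
\]
The last term has mean zero given the result of the recursive call. Applying the induction hypothesis to $W'$, we get
\[
\Var\sum_jY_jv_j\le r\norm{\E F}^2+\E(Y'-\chi)^2\,\Var F+\sum_{j\ge3}y_j\norm{v_j}^2 .
\]
If $\chi=0$, the first two terms sum to $r\E\norm F^2$. If $\chi=1$, they sum to at most $r\E\norm F^2+\E\norm{\bar F}^2$, because $\Var F=\Var\bar F$. In each case this bound equals $\E[Y_1\norm{v_1}^2+Y_2\norm{v_2}^2]=y_1\norm{v_1}^2+y_2\norm{v_2}^2$.
\end{proof}

Fix $x\in[0,1]^n$, and let $h\ge0$ be such that $x_1=\cdots=x_h=1$. For $T\subseteq[h]$ and rational $t\in(0,1]$, the \emph{rounding} $(T,h,t)$ is the random set $S$ consisting of $T$ and of the items chosen by pivotal sampling from $(tx_{h+1},\ldots,tx_n)$. An \emph{outcome} is a value that $S$ takes with positive probability.

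To bound the profit, we use a sorting argument in the style of \citet{shmoys}. For $\theta>0$, let $f(\theta)=c_j$, where $j$ is the first index with $x_1+\cdots+x_j\ge\theta$. Let $f(\theta)=0$ if there is no such index. Then $f$ is non-increasing and $\int_0^\infty f=c^\top x$.

\begin{prop}\label{prop:round}
Let $\delta=\sum_{j>h}d_jx_j$ and $u=\sum_{j>h}x_jv_j$. The rounding $(T,h,t)$ satisfies
\begin{align}
\E Q(S)&\le\gamma\,d(T)+t\delta+\norm{v(T)+tu}^2,\label{varbound}\\
c(S)&\ge c(T)+\sum_{k\ge1}f(h+k/t)\quad\text{for every outcome.}\label{profbound}
\end{align}
\end{prop}
\begin{proof}
We have $\E Q(S)=\gamma d(T)+\gamma t\delta+\norm{v(T)+tu}^2+\Var v(S)$. Proposition~\ref{prop:pivot} gives $\Var v(S)\le(1-\gamma)t\delta$, which proves \eqref{varbound}. If $x_1+\cdots+x_j\ge h+k/t$, then at least $k$ of the items $h+1,\ldots,j$ are sampled. Hence the $k$th sampled item has profit at least $f(h+k/t)$, which proves \eqref{profbound}.
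\end{proof}

Since \eqref{profbound} holds for every outcome, it is enough to find one outcome that is feasible. For a random set $S$, define
\[
\Psi(S)=\E a(S)+\sqrt{\E Q(S)} .
\]

\begin{prop}\label{prop:derand}
If a mixture of roundings has $\Psi\le b$, then so does one of its roundings. Given rational $x$ and a rounding with $\Psi\le b$, a feasible outcome can be found in polynomial time.
\end{prop}
\begin{proof}
The first statement holds because $\Psi$ is a concave function of the distribution of $S$. For the same reason, some survivor of positive probability keeps $\Psi\le b$ after conditioning. The conditional distribution is again a fixed set together with a pivotal sample, now from a shorter list. We continue in this way, and treat the final coin likewise. This ends in an outcome with $a(S)+\sqrt{Q(S)}\le b$.

For each value of $J$, the list $Y$ is an affine function of the output of the recursive call. The first and second moments of $Y$ can therefore be computed recursively. They are rational, and the product of the denominators of the $n$ random choices is a common denominator. Thus $\Psi\le b$ can be tested exactly in polynomial time.
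\end{proof}

\subsection{Integrality gap of the non-convex relaxation}

For $\gamma<1$, our algorithms do not need to solve the non-convex relaxation, because rounding reduces the mean weight by a constant factor. It suffices to solve convex quadratic programs of the form
\begin{equation}\label{qp}
\min\left\{Q(x):\ a^\top x\le A,\ c^\top x\ge P,\ x\in[0,1]^n\right\},
\end{equation}
which can be done exactly in polynomial time \citep{kozlov}.

Given a rational $\epsilon\in(0,1/2]$, let $\Gamma$ consist of $0$ and the numbers $(1+\epsilon)^i$, $i\ge0$, that do not exceed $2a(N)+2c(N)$. Let $S^\star$ be an optimal set. There are $A,P\in\Gamma$ with $a(S^\star)\le A\le(1+\epsilon)a(S^\star)$ and $\zopt/(1+\epsilon)\le P\le\zopt$. For this pair, $S^\star$ is feasible for \eqref{qp}, so an optimal solution $x$ of \eqref{qp} satisfies
\begin{equation}\label{guess}
a^\top x\le(1+\epsilon)a(S^\star),\qquad Q(x)\le Q(S^\star),\qquad c^\top x\ge\frac{\zopt}{1+\epsilon}.
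\end{equation}

\begin{thm}\label{thm:gap}
Every instance of the CKP($\gamma$) satisfies $z_{NC}\le(2/\gamma)\zopt$. If $(1+\epsilon)\gamma\le1$, then a feasible set with profit at least $\gamma\zopt/(1+\epsilon)-c_1$ can be found in time polynomial in the input size and $1/\epsilon$.
\end{thm}
\begin{proof}
For any $x$, the rounding $(\emptyset,0,\gamma)$ has $\E a(S)=\gamma a^\top x$ and, by \eqref{varbound},
\begin{equation}\label{schemeA}
\E Q(S)\le\gamma\,d^\top x+\gamma^2\norm{v(x)}^2\le Q(x).
\end{equation}
By \eqref{profbound}, each outcome has profit at least $\sum_{k\ge1}f(k/\gamma)\ge\gamma\int_{1/\gamma}^\infty f\ge\gamma c^\top x-c_1$.

If $x$ is optimal for the non-convex relaxation, then $\Psi\le b$, so some outcome is feasible by concavity. Hence $\gamma z_{NC}\le\zopt+c_1\le2\zopt$. If instead $x$ satisfies \eqref{guess}, then $\Psi\le a(S^\star)+\sqrt{Q(S^\star)}\le b$. Trying all pairs in $\Gamma^2$ and applying Proposition~\ref{prop:derand} proves the second statement.
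\end{proof}

For $\gamma=1$, the first statement is the bound $z_{NC}\le2\zopt$ of \citet{kim}. Taking the better of item $1$ and the set in the second statement gives a ratio close to $\gamma/2$. The next section improves this ratio.

\section{Polynomial-time approximation algorithm for the CKP($\gamma$)}\label{sec:alg}

Let $\gamma<1$, so that $K=\lceil2/\gamma\rceil\ge3$. Every instance of the CKP($\gamma$) is an instance of the CKP($2/K$). In this section we therefore assume that $\gamma=2/K$, and define $Q$ and $v_j$ accordingly. Our target ratio is $1/m$, where
\[
(m,h)=\begin{cases}(K-1,\ \lfloor K/2\rfloor)&\text{if }3\le K\le13,\\[2pt](K-2,\ \lfloor K/2\rfloor-2)&\text{if }K\ge14.\end{cases}
\]
We also put $\beta=\lceil K/2\rceil$ and $g=K/2-h$. In the first case, $\beta-h\le1$ and $g\le1/2$. In the second, $\beta-h\le3$ and $g\le5/2$. In both cases,
\begin{equation}\label{params}
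0\le\beta-h\le K/3\le h .
\end{equation}

Fix $x\in[0,1]^n$ with $x_1=\cdots=x_K=1$. The algorithm will arrange this by enumeration. Let $z=v(x)$, and define the non-increasing sequence
\[
s_i=\sum_{k\ge0}f(i+kK),\qquad i=1,2,\ldots
\]

\subsection{Three rounding schemes}

We call a mixture of roundings \emph{safe} if $\E Q(S)\le Q(x)$ and $\mathbb P\{j\in S\}\le\frac23x_j$ for all $j$. We construct three safe mixtures, each with a profit guarantee in terms of the $s_i$.

\emph{Scheme A} is the rounding $(\emptyset,0,\gamma)$.

\begin{prop}\label{prop:A}
Scheme A is safe, and each outcome has profit at least $s_\beta+s_K$.
\end{prop}
\begin{proof}
Safety follows from \eqref{schemeA} and $\gamma\le2/3$. By \eqref{profbound}, the profit is at least $\sum_{k\ge1}f(\lceil kK/2\rceil)$. The odd values of $k$ contribute $s_\beta$, and the even values contribute $s_K$.
\end{proof}

\emph{Scheme B} chooses a uniformly random two-element set $T\subseteq[K-1]$ and applies the rounding $(T,K-1,\gamma)$. It selects each of the first $K-1$ items with probability greater than $\gamma$. The negative dependence between these choices exactly offsets the added variance.

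\begin{prop}\label{prop:B}
For $K\ge4$, Scheme B is safe, and each outcome has profit at least $s_{K-2}+s_{K-1}$.
\end{prop}
\begin{proof}
An item of $[K-1]$ lies in $T$ with probability $p=2/(K-1)\le2/3$. Two given items both lie in $T$ with probability $q=p/(K-2)$. Let $y=v([K-1])$, and let $\delta$ and $u=z-y$ be as in Proposition~\ref{prop:round}. We have $\E v(T)=py$ and
\[
\Var v(T)=(p-q)(1-\gamma)\,d([K-1])-(p^2-q)\norm y^2 .
\]
Moreover, $\gamma p+(p-q)(1-\gamma)=p-(1-\gamma)q=p-p/K=\gamma$. Averaging \eqref{varbound} over $T$ thus gives
\[
\E Q(S)\le\gamma\,d^\top x-(p^2-q)\norm y^2+\norm{(p/K)y+\gamma z}^2 .
\]
The last term is at most $2(p/K)^2\norm y^2+2\gamma^2\norm z^2$. For $K\ge4$, we have $2\gamma^2\le1$ and
\[
p^2-q=\frac{K-3}{2(K-2)}\,p^2\ge\frac{p^2}{4}\ge2(p/K)^2 .
\]
Hence $\E Q(S)\le\gamma d^\top x+\norm z^2=Q(x)$.

By \eqref{profbound}, the profit is at least $f(K-2)+f(K-1)+\sum_{k\ge1}f(K-1+kK/2)$. The term with $k=2i$ equals $f(K-1+iK)$, and the term with $k=2i-1$ is at least $f(K-2+iK)$. The total is at least $s_{K-2}+s_{K-1}$.
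\end{proof}

These two schemes are not sufficient.

\begin{exam}
Let $K=14$, so that $m=12$. Suppose that $x$ consists of six items with profit just below $1$ and many items with tiny profits, and that $c^\top x=12$. The target profit is $1$. Both schemes can miss all six items. They then collect only about $6/7$ from the others.
\end{exam}

The third scheme samples the remaining items more densely when no leading item is selected, and less densely otherwise. Let
\[
t_0=\frac3K,\qquad\theta=1-gt_0,\qquad t_1=\frac\theta h .
\]
Since $K\ge4g$, we have $K-3g\ge h$, and hence $1/K\le t_1\le1$. \emph{Scheme C} applies each of the roundings $(\{j\},h,t_1)$, $j\in[h]$, with probability $\gamma$. It applies $(\emptyset,h,t_0)$ with the remaining probability $1-\gamma h=\gamma g$.

\begin{prop}\label{prop:C}
Scheme C is safe, and each outcome has profit at least
\[
\min\left\{s_h,\ \ s_{h+\lceil K/3\rceil}+s_{h+\lceil2K/3\rceil}+s_{h+K}\right\}.
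\]
\end{prop}
\begin{proof}
The profit bound follows from \eqref{profbound}. For $(\{j\},h,t_1)$, we use $c_j\ge f(h)$ and $1/t_1\le K$. For $(\emptyset,h,t_0)$, we group the values of $k$ by their residues modulo $3$.

Since $ht_1+gt_0=1$, every item $j$ is selected with probability $\gamma x_j$. Let $u=z-v([h])$. Averaging \eqref{varbound} and using $\gamma d_j+\norm{v_j}^2=d_j$, we obtain
\begin{align*}
\E Q(S)&\le\gamma\,d^\top x+2\gamma t_1\langle v([h]),u\rangle+\gamma(ht_1^2+gt_0^2)\norm u^2\\
&=Q(x)-\norm{z-\gamma t_1u}^2-\gamma\kappa\norm u^2,
\end{align*}
where $\kappa=2t_1-ht_1^2-gt_0^2-\gamma t_1^2$. It remains to show that $\kappa\ge0$. From $2\theta-\theta^2=1-g^2t_0^2$ and $g+h=K/2$, we get
\[
h\kappa=1-g(g+h)t_0^2-\frac{\gamma\theta^2}h=\frac1K\left(K-\frac{9g}2-\frac{2\theta^2}h\right).
\]
If $K=3$, then $g=\theta=1/2$ and $h=1$, so the expression in parentheses is $1/4$. If $K\ge4$, then $h\ge2$ and $2\theta^2/h\le1$. The expression is then at least $K-13/4$ for $4\le K\le13$, and at least $K-49/4$ for $K\ge14$. It is positive in all cases.
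\end{proof}

\subsection{Selecting a rounding scheme}

We now show that either the best single item or one of the schemes reaches the target.

\begin{prop}\label{prop:select}
Let $\tau=\frac1m\sum_{i\ge1}f(i)$, and suppose that $c_1<\tau$. Then one of Schemes A, B and C is safe and has profit at least $\tau$ in every outcome.
\end{prop}
\begin{proof}
By Proposition~\ref{prop:A}, we may assume that $s_\beta+s_K<\tau$. If $K\ge14$, we may also assume that $s_{K-2}+s_{K-1}<\tau$, by Proposition~\ref{prop:B}. We show that both quantities in Proposition~\ref{prop:C} are then at least $\tau$. For every $r\ge0$,
\begin{equation}\label{window}
m\tau=f(1)+\cdots+f(r)+s_{r+1}+\cdots+s_{r+K}.
\end{equation}
The terms on the right therefore cannot be split into $m$ groups, each with sum less than $\tau$.

Form the $h$ \emph{regular pairs} $\{s_{\beta+i},s_{K+i}\}$, $0\le i\le h-1$. If $K\ge14$, also form the pair $\{s_{K-2},s_{K-1}\}$. Every pair has sum less than $\tau$. Note that $\beta+h=K$ if $K\le13$, and $\beta+h=K-2$ if $K\ge14$. In both cases, there are $m-\beta+1$ pairs, and they use each of $s_\beta,\ldots,s_{K+h-1}$ exactly once.

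First take $r=h-1$ in \eqref{window}. The terms outside the pairs are $f(1),\ldots,f(h-1)$ and $s_h,\ldots,s_{\beta-1}$. There are $\beta-1$ of them. If $s_h<\tau$, each is less than $\tau$, and making each a group of its own gives a forbidden split. Hence $s_h\ge\tau$.

Next take $r=\beta-1$, and let $w=\beta-h$. The terms outside the pairs are $f(1),\ldots,f(\beta-1)$ and the $w$ terms $s_{K+h},\ldots,s_{K+\beta-1}$. Make each of the former a group of its own. Add one of the latter to each of the last $w$ regular pairs, which is possible because $w\le h$. This again gives $m$ groups. By \eqref{params}, the three indices in each enlarged pair are at least
\[
\beta+h-w=2h\ge h+\lceil K/3\rceil,\qquad K+h-w\ge h+\lceil2K/3\rceil,\qquad K+h,
\]
respectively. If $s_{h+\lceil K/3\rceil}+s_{h+\lceil2K/3\rceil}+s_{h+K}<\tau$, we would again have a forbidden split. Hence this sum is at least $\tau$.
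\end{proof}

Algorithm~\ref{alg} combines the schemes with partial enumeration \citep{sahni}.

\begin{algorithm}[ht]
\caption{Approximation algorithm for the CKP($\gamma$)}\label{alg}
\small
\begin{algorithmic}[1]
\State $\ell\gets\max\{K,\lceil1/\epsilon\rceil\}$ ;
\State Record every feasible set with at most $\ell$ items ;
\For{$H\subseteq N$ with $|H|=\ell$, and $(A,P)\in\Gamma^2$}
\State For this iteration, delete the items $j\notin H$ with $j<\max H$, and renumber the rest in order ;
\State $x\gets$ Solve \eqref{qp} with $x_1=\cdots=x_\ell=1$, skipping the iteration if it is infeasible ;
\For{each rounding of $x$ that occurs in Scheme A, B or C and has $\Psi\le b$}
\State Record a feasible outcome, found by Proposition~\ref{prop:derand} ;
\EndFor
\EndFor
\State \Return the most profitable recorded set ;
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
For fixed $\gamma<1$ and $\epsilon\in(0,1/2]$, Algorithm~\ref{alg} runs in polynomial time and returns a feasible set. Its profit is at least $(1-2\epsilon)\zopt/(K-1)$, and at least $(1-2\epsilon)\zopt/(K-2)$ if $K\ge14$.
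\end{thm}
\begin{proof}
There are at most $n^\ell|\Gamma|^2$ iterations, each with $O(K^2)$ roundings, and only feasible sets are recorded. If $|S^\star|\le\ell$, then $S^\star$ is recorded. Otherwise, let $H$ consist of the first $\ell$ items of $S^\star$. The set $S^\star$ obeys the restrictions imposed for this $H$, so \eqref{guess} holds for a suitable pair $(A,P)$. Consider that iteration.

Since $x_1=\cdots=x_\ell=1$, we have $c_\ell\le c^\top x/\ell\le\epsilon\,c^\top x$. Therefore,
\[
m\tau\ge\sum_{i\le\ell}c_i+\int_{\ell+1}^\infty f\ge c^\top x-c_\ell\ge\frac{1-\epsilon}{1+\epsilon}\,\zopt\ge(1-2\epsilon)\zopt .
\]
If $c_1\ge\tau$, we are done, because every single item is feasible and has been recorded. Otherwise, Proposition~\ref{prop:select} gives a safe scheme whose outcomes all have profit at least $\tau$. By safety and \eqref{guess}, this scheme satisfies
\[
\Psi\le\tfrac23(1+\epsilon)a(S^\star)+\sqrt{Q(S^\star)}\le b .
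\]
By Proposition~\ref{prop:derand}, the algorithm records one of its outcomes.
\end{proof}

\section{Hardness of approximating the CKP($\gamma$)}\label{sec:hard}

We return to an arbitrary fixed rational $\gamma\in(0,1)$. The relaxation charges $\gamma\delta$ for fractional items with total variance $\delta$, whereas \eqref{varbound} charges $t\delta$ for taking a fraction $t$ of them. We show that this loss is unavoidable in the worst case, and then combine it with Example~\ref{ex:simplex}.

\subsection{Items whose variance is hard to cancel}

A label cover instance consists of a simple biregular bipartite graph $(U,W,E)$, label sets $L$ and $R$, and maps $\pi_e:L\to R$ for $e\in E$. A labeling assigns labels from $L$ to $U$ and from $R$ to $W$. It satisfies an edge $e=(i,w)$ if $\pi_e$ maps the label of $i$ to the label of $w$.

We use the following consequence of the PCP theorem and parallel repetition \citep{arora,raz,feige}. For every $\eta_0>0$, there are label sets of constant size for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which no labeling satisfies more than an $\eta_0$ fraction of them.

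The next construction is a partition system in the sense of \citet{feige}. \citet{barman} and \citet{paccagnan} used such systems to obtain hardness factors governed by the Poisson distribution. We need a variance bound that holds for sets of every size, and we prove it directly.

\begin{prop}\label{prop:gadget}
Fix a rational $\eta\in(0,1)$. Suppose that we are given an integer $k\ge1/\eta$ and a rational positive semidefinite matrix $G$ with diagonal entries at most $1$. Write $G(S)$ for the sum of the entries of $G$ indexed by $S\times S$. It is NP-hard to distinguish the following cases.
\begin{itemize}
\item Yes: some set $S$ with $|S|=k$ has $G(S)\le\eta k$.
\item No: every set $S$ has $G(S)\ge\min\{|S|,k\}-\eta k$.
\end{itemize}
\end{prop}
\begin{proof}
Let $\Lambda=2\eta^{-1/2}+1$, and take a label cover instance with $\eta_0\le\eta^2/\Lambda^3$. Let $k=|U|$. By taking disjoint copies, we may assume that $k\ge1/\eta$.

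Choose $w\in W$ uniformly. Then, independently for each $r\in R$, choose a uniformly random edge $e_r$ at $w$. For $(i,\lambda)\in U\times L$, let $X_{i,\lambda}=1$ if $e=(i,w)$ is an edge and $e_{\pi_e(\lambda)}=e$, and let $X_{i,\lambda}=0$ otherwise. Biregularity gives $\E X_{i,\lambda}=1/k$. Define
\[
G=k\operatorname{Cov}(X)+\frac\eta k\,\mathbf 1\mathbf 1^\top .
\]
This matrix is positive semidefinite and computable in polynomial time. Its diagonal entries equal $1-1/k+\eta/k\le1$. For $S\subseteq U\times L$, let $t=|S|/k$ and $X_S=\sum_{(i,\lambda)\in S}X_{i,\lambda}$. Then
\begin{equation}\label{GS}
G(S)/k=\Var X_S+\eta t^2 .
\end{equation}

Suppose that a labeling satisfies all edges, and let $S$ consist of the $k$ vertices of $U$ with their labels. If $r$ is the label of $w$, then exactly one term of $X_S$ equals $1$, namely that of the endpoint of $e_r$ in $U$. Thus $X_S=1$ always, and $G(S)=\eta k$.

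Now suppose that no labeling satisfies more than an $\eta_0$ fraction of the edges, and let $S$ be arbitrary. If $t\ge\eta^{-1/2}$, then $G(S)\ge k$ by \eqref{GS}. Assume therefore that $t<\eta^{-1/2}$. Let $S_i=\{\lambda:(i,\lambda)\in S\}$. For $e=(i,w)$, let $\nu(e,r)$ be the number of $\lambda\in S_i$ with $\pi_e(\lambda)=r$. Then $X_S=\sum_r\nu(e_r,r)$. Averaging over the edges $e=(i,w)$ at $w$, define
\[
\mu_w=\E_e|S_i|,\qquad p_w=\max_r\,\mathbb P_e\{\nu(e,r)>0\}.
\]
Thus $\E[X_S\mid w]=\mu_w$ and $\E\mu_w=t$.

If a nonnegative integer variable $\nu$ is positive with probability at most $p$, the Cauchy--Schwarz inequality gives $(\E\nu)^2\le p\,\E\nu^2$, and hence $\Var\nu\ge(1-p)\E\nu$. Since the edges $e_r$ are independent given $w$, it follows that $\Var(X_S\mid w)\ge(1-p_w)\mu_w$. Also, $\mu_w>\Lambda$ implies $(\mu_w-t)^2\ge\mu_w(\mu_w-2t)\ge\mu_w$. The law of total variance now gives
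\begin{equation}\label{totalvar}
\Var X_S\ge\E\left[(1-p_w)\mu_w+(\mu_w-t)^2\right]\ge t-\E\left[p_w\mu_w\mathbf 1\{\mu_w\le\Lambda\}\right].
\end{equation}

To bound the last term, give each $w$ a label $r$ that attains $p_w$. Give each $i$ a uniformly random label from $S_i$, or any label if $S_i$ is empty. If $0<\mu_w\le\Lambda$, the expected fraction of satisfied edges at $w$ is at least
\[
\E_e\left[\frac{\mathbf 1\{\nu(e,r)>0\}}{|S_i|}\right]\ge\frac{p_w^2}{\mu_w}\ge\frac{(p_w\mu_w)^2}{\Lambda^3}.
\]
Here $0/0$ is read as $0$, and the first inequality is Cauchy--Schwarz. Hence $\E[(p_w\mu_w)^2\mathbf 1\{\mu_w\le\Lambda\}]\le\Lambda^3\eta_0\le\eta^2$. By \eqref{totalvar}, $\Var X_S\ge t-\eta$, and \eqref{GS} completes the proof.
\end{proof}

We next attach a constant number of large items. A \emph{template} consists of vectors $v_1,\ldots,v_m,u$ with rational inner products, where $m\ge0$, and a rational $\sigma>0$. Put $d_j=\norm{v_j}^2/(1-\gamma)$. For $T\subseteq[m]$ and $t\ge0$, define
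\begin{align*}
V&=\gamma\,d([m])+\gamma\sigma+\norm{v([m])+u}^2,\\
\varphi(T,t)&=\gamma\,d(T)+\sigma\min\{t,1\}+\norm{v(T)+tu}^2 .
\end{align*}
These correspond to $Q(x)$ and to the right-hand side of \eqref{varbound}, respectively.

\begin{prop}\label{prop:template}
Fix a template and $\xi>0$. Suppose that we are given an integer $k$ and a constraint of the form \eqref{ckp}, with $a=0$ and $\Sigma\succeq\gamma D$, on $m$ large items and a number of small items. It is NP-hard to distinguish the following cases.
\begin{itemize}
\item Yes: some feasible set consists of all large items and $k$ small items.
\item No: every feasible set, with large items $T$ and $tk$ small items, has $\varphi(T,t)\le V+3\xi$.
\end{itemize}
This holds even if every small item fits alone, as does every large item $j$ with $d_j\le V$.
\end{prop}
\begin{proof}
Take $(G,k)$ from Proposition~\ref{prop:gadget}, for a small constant $\eta$. Let $G$ be the Gram matrix of vectors $g_i$ that are orthogonal to the template vectors. For each index $i$ of $G$, create a small item with
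\[
v_i=\frac uk+\sqrt{\frac{(1-\gamma)\sigma}k}\,g_i,\qquad d_i=\frac\sigma k+\frac{\norm u^2}{(1-\gamma)k^2}.
\]
Let $\Sigma$ be the Gram matrix of the vectors of all items, plus $\gamma\operatorname{diag}(d)$. This matrix is rational. Every item has $\norm{v_j}^2\le(1-\gamma)d_j$, so in this construction $d_j$ is an upper bound on $\Sigma_{jj}$. Hence $\Sigma\succeq\gamma\operatorname{diag}(d)\succeq\gamma D$, where $D$ is the diagonal part of $\Sigma$.

Choose a rational $b$ with $V+\xi\le b^2\le V+2\xi$. If $S$ is a set of $tk$ small items, the variance of $T\cup S$ is
\[
\gamma\,d(T)+\norm{v(T)+tu}^2+\gamma\sigma t+(1-\gamma)\sigma\frac{G(S)}k+\frac{\gamma t\norm u^2}{(1-\gamma)k}.
\]
Recall that $1/k\le\eta$. In the Yes case, this expression is at most $V+O(\eta)$ for $T=[m]$ and a suitable $S$ with $t=1$. In the No case, it is always at least $\varphi(T,t)-\eta\sigma$. A single small item has variance $O(\eta)$. The implied constants depend only on $\gamma$ and the template, so all claims hold for sufficiently small $\eta$.
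\end{proof}

\subsection{Approximation thresholds}

In Example~\ref{ex:simplex}, the only feasible set with more than one item is the full set. We now perturb that example so that deciding whether all large items can be packed is NP-hard.

\begin{prop}\label{prop:hard}
Let $m=\max\{2,K-2\}$. For the CKP($\gamma$), it is NP-hard to distinguish $\zopt=m$ from $\zopt=1$.
\end{prop}
\begin{proof}
Let $w_1,\ldots,w_m$ have squared norms $1-\gamma$ and pairwise inner products $-(1-\gamma)/(m-1)$, so that they sum to zero. Let $e$ be a unit vector orthogonal to them. For a small rational $\zeta>0$, take the template
\[
v_j=w_j+\zeta e,\qquad u=-m\zeta e,\qquad\sigma=(1-\gamma)\zeta^2 .
\]
Every large item has $d_j=\bar d:=1+\zeta^2/(1-\gamma)$, and $V=\gamma m\bar d+\gamma\sigma$. Since $\gamma m\ge2m/K\ge1$, we have $\bar d\le V$. The instances of Proposition~\ref{prop:template} therefore satisfy \eqref{class}. Give profit $1$ to the large items and $0$ to the small ones. In the Yes case, $\zopt=m$.

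We claim that $\varphi(T,t)-V$ is bounded below by a positive constant whenever $|T|\ge2$. First let $T=[m]$, and put $r=1-\min\{t,1\}$. Then
\begin{equation}\label{full}
\begin{aligned}
\varphi([m],t)-V&=m^2\zeta^2(1-t)^2+\sigma(1-\gamma-r)\\
&\ge\zeta^2\left(r^2-(1-\gamma)r+(1-\gamma)^2\right)\ge\tfrac34\zeta^2(1-\gamma)^2 .
\end{aligned}
\end{equation}
Next let $i=|T|$ satisfy $2\le i\le m-1$. Then $m=K-2$, and so $\gamma<2/(K-1)=2/(m+1)$. For every $t$,
\[
\varphi(T,t)-V\ge(m-i)\left(\frac{(1-\gamma)i}{m-1}-\gamma\bar d\right)-\gamma\sigma .
\]
As $\zeta\to0$, the right-hand side tends to a limit that is at least $(2-\gamma(m+1))/(m-1)>0$. The claim follows for a sufficiently small $\zeta$.

Choose $\xi$ so that $3\xi$ is less than the constant in the claim. In the No case, no feasible set then contains two large items, and $\zopt=1$.
\end{proof}

The margin in this proof depends only on $\gamma$. The hardness therefore persists if algorithms may exceed the capacity by a sufficiently small constant fraction.

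The same construction explains the second condition in \eqref{class}. Take $m=1$, $v_1=\zeta e$, $u=-\zeta e$ and $\sigma=(1-\gamma)\zeta^2$. Then \eqref{full} still holds, but the large item does not fit alone. Without that condition, it is thus NP-hard even to decide whether $\zopt>0$.

Theorem~\ref{thm:alg} and Proposition~\ref{prop:hard} give our main result. Note that $K=3$ exactly when $2/3\le\gamma<1$, and $K\ge14$ exactly when $\gamma<2/13$.

\begin{thm}\label{thm:main}
Assume that $\mathrm P\ne\mathrm{NP}$, and let $K=\lceil2/\gamma\rceil$. Then
\[
\alpha(\gamma)=\frac1{K-2}\quad\text{for }0<\gamma<\frac2{13},\qquad\qquad\alpha(\gamma)=\frac12\quad\text{for }\frac23\le\gamma<1 .
\]
For $2/13\le\gamma<2/3$, we have $1/(K-1)\le\alpha(\gamma)\le1/(K-2)$.
\end{thm}

The formula $1/(K-2)$ cannot be extended to the whole intermediate range.

\begin{exam}\label{ex:half}
Let $\gamma=1/2$, so that $K=4$. Take the template with $m=1$, $\norm{v_1}^2=1/2$, $u=-v_1$ and $\sigma=1$. Then $d_1=V=1$. For $t\le1$,
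\[
\varphi(\{1\},t)=1+t^2/2,\qquad\varphi(\emptyset,t)=t+t^2/2,
\]
and both values are at least $3/2$ for $t\ge1$. Let $\xi<1/100$. In the No case, a feasible set has $t\le\sqrt{6\xi}$ if it contains the large item, and $t<3/4$ otherwise. Give profit $3k$ to the large item and $4$ to each small item. Then $\zopt\ge7k$ in the Yes case, and $\zopt\le(3+4\sqrt{6\xi})k$ in the No case. Hence $\alpha(1/2)\le3/7$ unless $\mathrm P=\mathrm{NP}$.
\end{exam}

The steps in Theorem~\ref{thm:main} are caused by a few items with large profits. They disappear when all profits are equal.

\begin{thm}\label{thm:unit}
Assume that $\mathrm P\ne\mathrm{NP}$. For every rational $\gamma\in(0,1)$, the approximation threshold of the CKP($\gamma$) with unit profits is $\gamma$.
\end{thm}
\begin{proof}
Fix a small $\epsilon>0$. If $\zopt\le1/\epsilon$, enumeration finds an optimal set. Otherwise, Theorem~\ref{thm:gap} gives profit at least $(\gamma/(1+\epsilon)-\epsilon)\zopt$. Running both procedures shows that the threshold is at least $\gamma$.

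For the converse, take the template with $m=0$, $u=0$ and $\sigma=1$. Then $V=\gamma$ and $\varphi(\emptyset,t)=\min\{t,1\}$. For $3\xi<1-\gamma$, Proposition~\ref{prop:template} shows that it is NP-hard to distinguish $\zopt\ge k$ from $\zopt\le(\gamma+3\xi)k$.
\end{proof}

\section{Conclusion}\label{sec:con}

We have related the approximability of the CKP with jointly normal weights to the smallest eigenvalue of the correlation matrix. The threshold falls from $1$ to $1/2$ as soon as $\gamma<1$, stays at $1/2$ at least down to $\gamma=2/3$, and equals $1/(\lceil2/\gamma\rceil-2)$ below $\gamma=2/13$. For unit profits, it equals $\gamma$. Since the proofs use only the form \eqref{ckp}, the results also apply to the ellipsoidal robust and the moment-based distributionally robust knapsack problems.

For $2/13\le\gamma<2/3$, we have located $1/\alpha(\gamma)$ only within an interval of length one. Example~\ref{ex:half} shows that a second obstruction arises in this range, and the exact threshold there remains open. It would also be useful to know whether the enumeration in Algorithm~\ref{alg}, whose exponent grows with $1/\gamma$ and $1/\epsilon$, can be avoided.

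\begin{thebibliography}{99}
\small

\bibitem[Arora et~al.(1998)]{arora}
Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. Journal of the ACM 45(3):501--555

\bibitem[Barman et~al.(2021)]{barman}
Barman S, Fawzi O, Ferm\'e P (2021) Tight approximation guarantees for concave coverage problems. In: Proceedings of STACS 2021

\bibitem[Ben-Tal and Nemirovski(1998)]{bental}
Ben-Tal A, Nemirovski A (1998) Robust convex optimization. Mathematics of Operations Research 23(4):769--805

\bibitem[Chau et~al.(2016)]{chau}
Chau CK, Elbassioni K, Khonji M (2016) Truthful mechanisms for combinatorial allocation of electric power in alternating current electric systems for smart grid. ACM Transactions on Economics and Computation 5(1)

\bibitem[Chauvet and Ruiz-Gazen(2017)]{chauvet}
Chauvet G, Ruiz-Gazen A (2017) A comparison of pivotal sampling and unequal probability sampling with replacement. Statistics and Probability Letters 121:1--5

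\bibitem[Deville and Till\'e(1998)]{deville}
Deville JC, Till\'e Y (1998) Unequal probability sampling without replacement through a splitting method. Biometrika 85(1):89--101

\bibitem[Elbassioni and Nguyen(2017)]{elbassioni}
Elbassioni K, Nguyen TT (2017) Approximation algorithms for binary packing problems with quadratic constraints of low cp-rank decompositions. Discrete Applied Mathematics 230:56--70

\bibitem[El~Ghaoui et~al.(2003)]{ghaoui}
El~Ghaoui L, Oks M, Oustry F (2003) Worst-case value-at-risk and robust portfolio optimization: A conic programming approach. Operations Research 51(4):543--556

\bibitem[Feige(1998)]{feige}
Feige U (1998) A threshold of $\ln n$ for approximating set cover. Journal of the ACM 45(4):634--652

\bibitem[Frangioni and Gentile(2007)]{frangioni}
Frangioni A, Gentile C (2007) SDP diagonalizations and perspective cuts for a class of nonseparable MIQP. Operations Research Letters 35(2):181--185

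\bibitem[Goyal and Ravi(2010)]{goyal}
Goyal V, Ravi R (2010) A PTAS for the chance-constrained knapsack problem with random item sizes. Operations Research Letters 38(3):161--164

\bibitem[Hammer and Rubin(1970)]{hammer}
Hammer PL, Rubin AA (1970) Some remarks on quadratic programming with 0-1 variables. Revue fran\c{c}aise d'informatique et de recherche op\'erationnelle 4(V3):67--79

\bibitem[Joung and Lee(2020)]{joung}
Joung S, Lee K (2020) Robust optimization-based heuristic algorithm for the chance-constrained knapsack problem using submodularity. Optimization Letters 14(1):101--113

\bibitem[Kim and Lee(2024)]{kim}
Kim J, Lee K (2024) Non-convex relaxation and 1/2-approximation algorithm for the chance-constrained binary knapsack problem. arXiv:2403.06686

\bibitem[Klimm et~al.(2022)]{klimm}
Klimm M, Pfetsch ME, Raber R, Skutella M (2022) Packing under convex quadratic constraints. Mathematical Programming 192:361--386

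\bibitem[Kozlov et~al.(1980)]{kozlov}
Kozlov MK, Tarasov SP, Khachiyan LG (1980) The polynomial solvability of convex quadratic programming. USSR Computational Mathematics and Mathematical Physics 20(5):223--228

\bibitem[Paccagnan and Gairing(2021)]{paccagnan}
Paccagnan D, Gairing M (2021) In congestion games, taxes achieve optimal approximation. arXiv:2105.07480

\bibitem[Raz(1998)]{raz}
Raz R (1998) A parallel repetition theorem. SIAM Journal on Computing 27(3):763--803

\bibitem[Ryu and Park(2021)]{ryu}
Ryu J, Park S (2021) Robust solutions for stochastic and distributionally robust chance-constrained binary knapsack problems. arXiv:2105.11875

\bibitem[Sahni(1975)]{sahni}
Sahni S (1975) Approximate algorithms for the 0/1 knapsack problem. Journal of the ACM 22(1):115--124

\bibitem[Shabtai et~al.(2018)]{shabtai}
Shabtai G, Raz D, Shavitt Y (2018) A relaxed FPTAS for chance-constrained knapsack. In: Proceedings of ISAAC 2018, LIPIcs 123, 72:1--72:12

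\bibitem[Shmoys and Tardos(1993)]{shmoys}
Shmoys DB, Tardos \'E (1993) An approximation algorithm for the generalized assignment problem. Mathematical Programming 62:461--474

\bibitem[Srinivasan(2001)]{srinivasan}
Srinivasan A (2001) Distributions on level-sets with applications to approximation algorithms. In: Proceedings of FOCS 2001, pp 588--597

\bibitem[Zhang et~al.(2018)]{zhang}
Zhang Y, Jiang R, Shen S (2018) Ambiguous chance-constrained binary programs under mean-covariance information. SIAM Journal on Optimization 28(4):2922--2944

\end{thebibliography}

\end{document}
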